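# Censored Semi-Bandits with Multiple Resource Types and Adversarial Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner repeatedly divides $d$ types of resources among $K$ arms. An arm's loss is censored when its allocation meets a hidden threshold for every type, and an adversary may change the thresholds in every round. More generally, the loss may be any non-increasing submodular function of the allocation. Discretization gives regret of order $T^{(d+1)/(d+2)}$. We give an algorithm with regret $\tilde O(d^{8/3}KT^{2/3})$, so the exponent does not depend on $d$. The dependence on $K$ and $T$ is optimal up to logarithms, already for one resource. In every round, the algorithm meets each budget in expectation and exceeds it by at most the allocation of $d$ arms. Some such allowance is necessary: with three arms and hard budgets, the optimal exponent tends to one as $d$ grows. Our main tool is an exploration inequality for submodular functions. It also shows that adversarial bandit submodular minimization has regret $\tilde O(d^4\sqrt{MT})$ on $\{1,\dots,M\}^d$, and $\tilde O(d^{8/3}T^{2/3})$ for Lipschitz losses on $[0,1]^d$.

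## 1 Introduction

In sequential resource allocation, the amount given to an arm determines both its loss and what the learner finds out about it. Verma et al. [23, 24] model this by *Censored Semi-Bandits* (CSB). Each arm has a fixed unknown threshold, and its loss disappears once its share of a single resource reaches that threshold. They obtain logarithmic regret, given a positive lower bound on the resource left over by the optimal allocation. Many applications, however, involve several resources and requirements that change.

**Example 1:** (Patrolling) Deterring an incident needs enough officers, vehicles and surveillance. The amounts depend on the offender, who may react to earlier patrols.

**Example 2:** (Computing clusters) A job meets its deadline only with enough processors, memory and storage. A missed deadline does not show which of them was short.

**Example 3:** (Wireless networks) A transmission needs both power and airtime, in amounts that vary with interference.

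In each example the resources are *complements*: having more of one makes the others more useful. Verma et al. [24] list multiple resource types, continuous loss functions, adversarial environments and an unknown leftover as open directions. We treat these together.

The obstacle is the dimension. With $M$ levels per resource, an arm has $M^d$ allocations, and a round reveals one noisy bit about one of them. The losses need not be convex or continuous. We show that, for the purpose of regret, complementarity reduces these $M^d$ allocations to about $\mathrm{poly}(d)\,M$. Our contributions are as follows.

- In Section 3, we prove an exploration inequality for submodular functions (Proposition 1). It gives an algorithm, CSB-CR, with regret $\tilde O(Kd^4\sqrt{MT})$ against an adversary (Theorem 1).
- In Section 4.1, we obtain regret $\tilde O(d^{8/3}KT^{2/3})$ for divisible resources and budgets that hold in expectation (Theorem 2). No smoothness, minimum mean loss or leftover is assumed. We also prove an $\Omega(KT^{2/3})$ lower bound (Theorem 3).
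- In Section 4.2, we extend the rate to hard budgets that are large or leave a reserve (Corollary 2). For general hard budgets, we show that no dimension-free exponent below one is possible (Theorem 4).
- As a consequence, we determine the optimal exponents of $M$ and $T$ for bandit submodular minimization on grids and on the unit cube (Corollary 1).

The regret is polynomial in $d$, but the running time is polynomial only for fixed $d$. We do not claim that the power of $d$ is optimal.

### 1.1 Related Work

Earlier allocation models mostly assume a stochastic environment. Lattimore et al. [19] allow several resource types with a capped linear response. Their resources are substitutes, so their model and ours are incomparable. Montanari et al. [21] learn parametric threshold distributions for one resource. Bachoc et al. [5] assume known success curves, and show that unknown curves force linear regret under a hard budget. Zuo and Joe-Wong [26] discretize a single resource. Adversarial thresholds for one discrete resource appear in repeated Colonel Blotto games [16].

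With independent and identically distributed (IID) threshold vectors, an arm's success probability is a multivariate distribution function observed through one bit. For $d=2$, Castiglioni et al. [7] maximize such a function times a known Lipschitz payoff, and improve the regret from $\tilde O(T^{3/4})$ to $\tilde O(T^{7/10})$. We reach $T^{2/3}$ in every dimension when resources are budgeted. A multiplicative payoff can destroy submodularity, so we do not settle their problem.

Hazan and Kale [12] introduced bandit submodular minimization for set functions, which is the case $M=2$; see also Ito [13]. For larger $M$, a submodular function has a convex extension in about $dM$ variables [4]. A convex bandit bound of order $(\text{dimension})^p\sqrt T$ then gives the exponent $(2p+1)/(2p+2)$ after discretization. Lattimore's bound [17] has $p=5/2$, and every general bound has $p\ge1$ [8]. Table 1 summarizes the comparison. To our knowledge, a $\mathrm{poly}(d)\sqrt{MT}$ bound was not known even for stochastic losses. Without noise and for fixed $d$, nearly linear query complexity in $M$ is classical [2].

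| Method | Exponent of $T$ |
|---|---|
| Treating grid allocations as unrelated | $(d+1)/(d+2)$ |
| Convex extension with [17] | $6/7$ |
| Convex extension with any general convex bandit bound | at least $3/4$ |
| CSB-CR, and the lower bound | $2/3$ |

*Table 1: Regret exponents for $d$ divisible complementary resources.*

We use several known ideas. Lemma 1 and the auxiliary Lemmas 5 and 6 are forms of the greedy inequality, uncrossing and min-max theorem for submodular functions [4, 9, 20]. Set families defined by pairwise implications are common in submodular minimization [14]. Our logarithmic barrier is a form of inverse-gap weighting [1, 10], and mixing over scales follows work on convex bandits [6, 17]. The step from an exploration inequality to an algorithm is exploration by optimization [11, 18, 25], which builds on the information ratio [22]. The new ingredient is the exploration inequality itself, in particular the reduction from grids to cubes in Lemma 3.

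## 2 Problem Setting

There are $K$ arms, $d$ resource types and $T\ge3$ rounds. We write $[K]=\{1,\dots,K\}$. Arm $i$ receives a vector $a_i\in[0,1]^d$, with units chosen so that one arm takes at most one unit of each resource. The budgets are $Q=(Q_1,\dots,Q_d)$, with every $Q_j\ge1$. An allocation is *feasible* if $\sum_i a_i\le Q$. Vector inequalities, minima $\wedge$ and maxima $\vee$ are coordinatewise.

> **Protocol: CSB with multiple resource types.** In round $t$:
> 1. **Environment** chooses loss curves $\ell_{t,i}:[0,1]^d\to[0,1]$ for $i\in[K]$. They may depend on earlier rounds.
> 2. **Learner** draws an allocation $(a_{t,1},\dots,a_{t,K})$ without seeing the curves.
> 3. **Feedback and Loss:** For each arm, the learner incurs and observes $Y_{t,i}\in[0,1]$. Given the past, the curves and the allocation, its mean is $\ell_{t,i}(a_{t,i})$.

A policy meets the *budgets in expectation* if $\mathbb E[\sum_i a_{t,i}\mid\text{past}]\le Q$ in every round. It meets *hard budgets* if every allocation it plays is feasible.

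For a measure $\pi$ and a function $f$, we write $\pi(f)=\int f\,d\pi$. A *profile* $q=(q_1,\dots,q_K)$ consists of one finitely supported distribution on $[0,1]^d$ for each arm. It is feasible if $\sum_i\mathbb E_{a\sim q_i}[a]\le Q$. The regret against $q$ is

$$
\mathcal R_T(q)=\mathbb E\sum_{t=1}^T\sum_{i=1}^K\big[\ell_{t,i}(a_{t,i})-q_i(\ell_{t,i})\big].
$$

Our upper bounds hold against every feasible profile. Our lower bounds hold against fixed feasible allocations. The letter $C$ denotes a universal constant that may change between lines.

### 2.1 Complementary Resources

**Definition 1.** A function $f$ is *submodular* if $f(a\wedge b)+f(a\vee b)\le f(a)+f(b)$ for all $a,b$. The resources are *complementary* if every loss curve is submodular and non-increasing.

We assume complementary resources unless stated otherwise. The main example is the censored loss

$$
\ell_{t,i}(a)=X_{t,i}\big(1-\mathbb 1\{a\ge\theta_{t,i}\}\big),
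$$

with arbitrary $X_{t,i}\in[0,1]$ and $\theta_{t,i}\in\mathbb R_+^d$. Other examples are mixtures of such losses, the bottleneck loss $1-\min_j\phi_j(a_j)$ and the product loss $1-\prod_j\phi_j(a_j)$. Here the functions $\phi_j:[0,1]\to[0,1]$ are non-decreasing. When $d=1$, every non-increasing curve is allowed.

A function is *separable* if it is a sum of functions of single coordinates. Adding a separable function preserves submodularity. A *sublattice* is a set closed under $\wedge$ and $\vee$, and a *chain* is a totally ordered set.

## 3 CSB Problems with Finitely Many Levels

In this section, each arm's allocation lies in $\mathcal X=\mathcal G^d$, where $\mathcal G\subset[0,1]$ has $M\ge2$ elements and contains $0$. Only submodularity of the losses is used. All missing proofs are in Appendix A.

### 3.1 Exploring a Submodular Loss

Suppose the learner expects the loss $f$, while the true loss $g$ has a smaller minimum. We want a distribution that is nearly optimal for $f$ and exposes every such $g$. The first lemma transfers a low value of $g$ to points built from a chain.

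**Lemma 1.** *Let $g$ be submodular on a sublattice containing $u$ and $z^0\le\dots\le z^m$, where $z^0\le u\le z^m$. Put $v^l=(u\vee z^{l-1})\wedge z^l$. Then*

$$
g(u)\ge g(z^0)+\sum_{l=1}^m\big[g(v^l)-g(z^{l-1})\big].
$$

#### 3.1.1 Two Levels

We start with two levels per resource, and identify allocations with subsets of $[d]$.

**Lemma 2.** *Let $h\ge0$ be submodular on $2^{[d]}$ with $h(\emptyset)=h([d])=0$, and let $\delta>0$. There is a distribution $\pi$ with $\pi(h)\le d^2\delta$ and mass at least $1/(2d^3)$ at $\emptyset$ such that, for every submodular $g$ and every set $S$,*

$$
g(\emptyset)-g(S)\le2\delta+\frac{2d^4}{\delta}\,\pi\big((g-h)^2\big).
$$

The proof covers the nonempty proper subsets by fewer than $d^2$ sublattices. On each, $h$ varies by a factor of at most $d^2$. Each sublattice is tested along random chains, and costly ones are tested less often.

#### 3.1.2 Many Levels

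The next lemma is the central step. Its bound involves $M$ rather than $M^d$.

**Lemma 3.** *Let $f:\mathcal X\to\mathbb R$ be submodular, let $\varepsilon\in(0,1]$, and let $n$ be an integer with $2^n\ge dM/\varepsilon$. There is a distribution $\pi$ with $\pi(f)\le\min f+3\varepsilon$ and the following property. If $g$ is submodular, $\|g-f\|_\infty\le1$ and $\min g\le\min f-2\varepsilon$, then*

$$
\pi\big((g-f)^2\big)\ge\frac{\varepsilon^2}{16d^7n^2M}.
$$

The proof first finds a nearly optimal distribution on a chain that visits every level of every resource. Any allocation $u$ agrees with this chain in each coordinate somewhere, which marks $d$ positions on the chain. We cut the chain at these positions and split the parts into pieces of dyadic length. Each point $v^l$ of Lemma 1 is then a corner of the box spanned by one piece. It therefore suffices to apply Lemma 2 to the corners of randomly chosen boxes along the chain.

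Mixing over $\varepsilon$ gives the exploration inequality.

**Proposition 1.** *Let $\varepsilon\in(0,1]$, and set*

$$
n=\lceil\log_2(dM/\varepsilon)\rceil,\qquad \Lambda=64d^7n^2M/\varepsilon. \tag{1}
$$

*For every submodular $f:\mathcal X\to\mathbb R$, there is a distribution $\pi$ such that every submodular $g$ with $\|g-f\|_\infty\le1$ satisfies*

$$
\pi(f)-\min g\le4n\varepsilon+2\Lambda\,\pi\big((g-f)^2\big).
$$

The range of $f$ is unrestricted. We may therefore add arbitrary resource prices to both $f$ and $g$, which is how we enforce the budgets.

### 3.2 Algorithm: CSB-CR

Let $\mathcal P$ be the polytope of feasible profiles supported on $\mathcal X$. Let $\mathcal F$ be the polytope of submodular functions from $\mathcal X$ to $[0,1]$.

The algorithm keeps a distribution $p_i$ on $\mathcal X$ for each arm. In each round, it chooses a profile $\pi\in\mathcal P$ and an *update rule* $P$. For every arm $i$, allocation $a\in\mathcal X$ and bit $y$, the rule specifies a distribution $P_i(\cdot\mid a,y)$ on $\mathcal X$ with all entries at least $1/(2TM^d)$. Define

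$$
J_i(u,f)=\pi_i(f)-f(u)-\Lambda\sum_{a}\pi_i(a)\left[f(a)\log\frac{P_i(u\mid a,1)}{p_i(u)}+(1-f(a))\log\frac{P_i(u\mid a,0)}{p_i(u)}\right].
$$

This is the one-round regret against $u$ under the loss $f$, minus a credit for increasing the weight of $u$. The algorithm minimizes the worst case

$$
\Phi_p(\pi,P)=\max_{q\in\mathcal P}\sum_{i=1}^K\sum_{u\in\mathcal X}q_i(u)\max_{f\in\mathcal F}J_i(u,f).
$$

> **CSB-CR: Algorithm for CSB with Complementary Resources**
> 1. **Input:** $\mathcal G,Q,T$. Set $\varepsilon=\min\{1,d^4\log(MT)\sqrt{M/T}\}$, and set $n,\Lambda$ by (1).
> 2. Initialize every $p_i$ to the uniform distribution.
> 3. **For** $t=1,\dots,T$:
>    - Find $(\pi,P)$ that minimizes $\Phi_p$ to within $1/T$.
>    - Write $\pi$ as a mixture of vertices of $\mathcal P$ and draw one vertex. Draw each $a_{t,i}$ from its $i$-th component.
>    - For each arm, observe $Y_{t,i}$, draw $y_i\sim\mathrm{Bernoulli}(Y_{t,i})$ and set $p_i\leftarrow P_i(\cdot\mid a_{t,i},y_i)$.

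### 3.3 Analysis of CSB-CR

Proposition 1 bounds the value of the optimization problem solved in each round.

**Lemma 4.** *For all positive distributions $p_1,\dots,p_K$, we have $\min_{\pi,P}\Phi_p(\pi,P)\le K(4n\varepsilon+\Lambda/T)$.*

The credits telescope over time, which gives the regret bound.

**Theorem 1.** *For submodular loss curves and every $q\in\mathcal P$, CSB-CR satisfies*

$$
\mathcal R_T(q)\le CKd^4\sqrt{MT}\,\log^2(MT).
$$

*It meets the budgets in expectation and never uses more than $Q_j+d$ units of resource $j$ in a round. Its running time is polynomial in $K$, $T$ and $M^d$.*

With one arm, the budgets do not bind. This gives a result of independent interest.

**Corollary 1.** *Consider adversarial bandits with submodular losses taking values in $[0,1]$.*

1. *On $[M]^d$, the minimax expected regret is $O(d^4\sqrt{MT}\log^2(MT))$.*
2. *On $[0,1]^d$, for losses that are $1$-Lipschitz in the maximum norm, it is $O(d^{8/3}T^{2/3}\log^{4/3}T)$.*

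Every function of a single coordinate is submodular. The rate $\sqrt{MT}$ for $T\ge M$ and the exponent $2/3$ are therefore optimal, by the one-dimensional lower bounds in [3, 15].

## 4 CSB Problems with Divisible Resources

We now allow all allocations in $[0,1]^d$. We treat budgets in expectation first and hard budgets second.

### 4.1 Budgets in Expectation

We run CSB-CR with the levels

$$
\mathcal G=\{0\}\cup\Big\{\min\big\{1,(1+\alpha)^k\alpha/K\big\}:k=0,1,\dots\Big\},\qquad
\alpha=\min\Big\{1,\big(d^8\log^5(KT)/T\big)^{1/3}\Big\}. \tag{2}
$$

Rounding a comparator up to these levels cannot increase its loss. The extra resource is recovered by occasionally allocating nothing. This gives our main result.

**Theorem 2.** *For complementary resources and every feasible profile $q$, CSB-CR with the levels (2) satisfies*

$$
\mathcal R_T(q)\le C\,d^{8/3}K\,T^{2/3}\log^{5/3}(KT).
$$

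*It meets the budgets in expectation and never uses more than $Q_j+d$ units of resource $j$ in a round.*

Restarting with doubled horizons removes the need to know $T$, at the cost of a constant factor. The algorithm then needs only $K$, $d$ and $Q$.

**Lower bound.** The dependence on $K$ and $T$ cannot be improved, apart from logarithms.

**Theorem 3.** *Let $K$ be even, $d=1$ and $Q=K/2$. For every policy that meets the budget in expectation, there are censored losses with thresholds IID over time, and a feasible allocation $a^\star$, such that $\mathcal R_T(a^\star)\ge KT^{2/3}/48$.*

Adding resources that do not affect the losses extends this bound to every $d$.

### 4.2 Hard Budgets

The overshoot of CSB-CR does not grow with $K$. It can therefore be absorbed by holding back $d$ units of each resource.

**Corollary 2.** *Let $Q_{\min}=\min_jQ_j\ge d+1$, and run the algorithm of Theorem 2 with budgets $Q_j-d$. It meets the hard budgets $Q$.*

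1. *The bound of Theorem 2 holds against every allocation that leaves $d$ units of each resource unused.*
2. *It holds against every feasible allocation after adding $dKT/Q_{\min}$.*

In particular, if also $Q_{\min}\ge T^{1/3}$, the regret is $\tilde O(d^{8/3}KT^{2/3})$ under hard budgets, with no leftover assumption. For small hard budgets, the dependence on the dimension returns.

**Theorem 4.** *Let $K=3$, let $d$ be even and let $Q=(1,\dots,1)$. There is $c_d>0$ with the following property. For every policy that meets hard budgets, there are smooth, time-invariant loss curves with complementary resources and Bernoulli feedback, and a feasible allocation $a^\star$, such that*

$$
\mathcal R_T(a^\star)\ge c_d\,T^{1-4/(d+8)}.
$$

In the construction, competition with two arms makes the resources of the remaining arm behave like substitutes. This cannot hurt under budgets in expectation, where the arms interact only through prices.

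## 5 Conclusion and Future Extensions

We showed that complementary resources can be allocated with the same regret exponent as a single resource, even when thresholds change adversarially. The result holds for budgets in expectation, and for hard budgets that are large or leave a reserve. It fails for general hard budgets.

Several questions remain. One is whether the rate can be attained in time polynomial in $d$, and another is the correct power of $d$. Theorem 4 uses general complementary curves, so it does not determine the rate for pure threshold losses under small hard budgets. Finally, our guarantees are worst-case. It would be useful to combine them with the logarithmic regret of [24] for fixed thresholds.

## Appendix A: Missing Proofs

### Missing proofs from Section 3

**Proof of Lemma 1.** The points $u\wedge z^l$ and $z^{l-1}$ have minimum $u\wedge z^{l-1}$ and maximum $v^l$. Hence

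$$
g(u\wedge z^l)-g(u\wedge z^{l-1})\ge g(v^l)-g(z^{l-1}).
$$

Sum over $l$, using $u\wedge z^0=z^0$ and $u\wedge z^m=u$. ∎

We need two auxiliary lemmas before proving Lemma 2.

**Lemma 5.** *Let $\nu$ be a distribution on a finite sublattice of $\mathbb R^d$, and let $f$ be submodular. There is a distribution $\nu'$ supported on a chain of that sublattice, with the same coordinate marginals as $\nu$ and with $\nu'(f)\le\nu(f)$.*

**Proof.** The distributions with these marginals and with $\nu'(f)\le\nu(f)$ form a nonempty compact set. Choose one that maximizes the mean of $(\sum_ja_j)^2$. Suppose its support contains incomparable points $a,b$. Move equal small masses from them to $a\wedge b$ and $a\vee b$. This preserves the marginals and does not increase the mean of $f$. It strictly increases the mean of $(\sum_ja_j)^2$, a contradiction. ∎

**Lemma 6.** *Let $\mathcal D$ be a nonempty sublattice of $2^{[d]}$ whose chains have at most $d$ elements, and let $h$ be submodular. There is a measure $\omega$ on $\mathcal D$ of mass at most $d$ such that, for every submodular $g$ and every $S\in\mathcal D$,*

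$$
g(S)\ge\min_{\mathcal D}h-\omega(|g-h|).
$$

**Proof.** Let $\sigma=(S_0\subset\dots\subset S_m)$ be a maximal chain of $\mathcal D$. Its ends are the least and greatest members of $\mathcal D$. Fix $e_l\in S_l\setminus S_{l-1}$ and define

$$
A_\sigma g(S)=g(S_0)+\sum_{l=1}^m\mathbb 1\{e_l\in S\}\big[g(S_l)-g(S_{l-1})\big].
$$

For $S\in\mathcal D$, maximality forces $(S\cup S_{l-1})\cap S_l$ to equal $S_l$ if $e_l\in S$, and $S_{l-1}$ otherwise. Lemma 1 thus gives $g(S)\ge A_\sigma g(S)$. Each $g(S_l)$ appears in $A_\sigma g(S)$ with a coefficient in $\{-1,0,1\}$. Therefore

$$
g(S)\ge A_\sigma h(S)-\sum_{l=0}^m|g-h|(S_l). \tag{3}
$$

Given a distribution $\nu$ on $\mathcal D$, take $\nu'$ from Lemma 5 and a maximal chain $\sigma$ containing its support. The function $A_\sigma h$ is affine in the indicator vector of $S$, and it equals $h$ on $\sigma$. Hence

$$
\nu(A_\sigma h)=\nu'(A_\sigma h)=\nu'(h)\ge\min_{\mathcal D}h.
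$$

By the minimax theorem, there is a random maximal chain $\sigma$ with $\mathbb E A_\sigma h(S)\ge\min_{\mathcal D}h$ for all $S\in\mathcal D$. Let $\omega$ give each set the probability that it lies on this chain. Taking expectations in (3) completes the proof. ∎

**Proof of Lemma 2.** For $i\ne j$, let

$$
\kappa_{ij}=\min\{h(S):i\in S,\ j\notin S\},
$$

and let $S_{ij}$ attain the minimum. Since $h$ is nonnegative and submodular, both $h(A\cup B)$ and $h(A\cap B)$ are at most $h(A)+h(B)$. Every nonempty proper subset $S$ equals $\bigcup_{k\in S}\bigcap_{l\notin S}S_{kl}$. Hence

$$
h(S)\le\sum_{k\in S,\ l\notin S}\kappa_{kl}. \tag{4}
$$

Define

$$
\mathcal D_{ij}=\{S:\ i\in S,\ j\notin S,\ \text{and }\kappa_{kl}\le\kappa_{ij}\text{ for all }k\in S,\ l\notin S\}.
$$

If $A\cup B$ or $A\cap B$ contains $k$ but not $l$, then so does $A$ or $B$. Thus $\mathcal D_{ij}$ is a sublattice, and its chains have fewer than $d$ elements. By (4), we have $\kappa_{ij}\le h\le d^2\kappa_{ij}$ on $\mathcal D_{ij}$. Every nonempty proper subset $S$ lies in some $\mathcal D_{ij}$: choose $i\in S$ and $j\notin S$ to maximize $\kappa_{ij}$.

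For each nonempty $\mathcal D_{ij}$, take $\omega_{ij}$ from Lemma 6. Let $\omega$ be the sum of unit masses at $\emptyset$ and $[d]$ and the measure

$$
\sum_{i,j}\frac{\delta}{\delta+\kappa_{ij}}\,\omega_{ij}.
$$

The mass of $\omega$ is at most $2+d^2(d-1)\le2d^3$, and $\omega(h)\le d^5\delta$. Let $\pi$ be $\omega/(2d^3)$, with the remaining mass placed at $\emptyset$. Then $\pi(h)\le d^2\delta$, and $\emptyset$ has the required mass.

Write $D=g-h$. At $\emptyset$ and at $[d]$, we have $|g|=|D|\le\delta+D^2/\delta$. Now let $S\in\mathcal D_{ij}$, and suppose that $e=-g(S)>\delta$. Lemma 6 and the Cauchy–Schwarz inequality give $(e+\kappa_{ij})^2\le d\,\omega_{ij}(D^2)$. Therefore

$$
\delta e\le\frac{\delta(e+\kappa_{ij})^2}{\delta+\kappa_{ij}}\le d\,\frac{\delta}{\delta+\kappa_{ij}}\,\omega_{ij}(D^2).
$$

For any $S\ne\emptyset$, adding the bounds on $g(\emptyset)$ and $-g(S)$ gives

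$$
g(\emptyset)-g(S)\le2\delta+\frac d\delta\,\omega(D^2)\le2\delta+\frac{2d^4}{\delta}\,\pi(D^2).
$$

The case $S=\emptyset$ is trivial. ∎

**Proof of Lemma 3.** Put $\beta=\varepsilon/(dM)$ and $\delta=\varepsilon/(2d^2n)$.

*Step 1: A chain through all levels.* Over distributions $\nu$ on $\mathcal X$, with coordinate marginals $\rho_1,\dots,\rho_d$, minimize

$$
\nu(f)-\beta\sum_{j=1}^d\sum_{x\in\mathcal G}\log\rho_j(x).
$$

A minimizer exists and has positive marginals. By Lemma 5, we may take it to be supported on a chain. Define the separable function

$$
w(a)=\beta\sum_{j=1}^d\frac1{\rho_j(a_j)},\qquad\text{for which }\nu(w)=\varepsilon.
$$

The optimality conditions give a constant $c$ with $f-w\ge c$ everywhere and equality on the support of $\nu$. Hence

$$
f=c+w+h,
$$

where $h$ is submodular, nonnegative and zero on the support of $\nu$. Averaging over $\nu$ gives $c=\nu(f)-\varepsilon$. Together with $w,h\ge0$, this yields

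$$
\min f-\varepsilon\le c\le\min f. \tag{5}
$$

Parametrize the chain by a non-decreasing, right-continuous step function $z:[0,1)\to\mathcal X$ that has law $\nu$ under the uniform distribution. Each set $\{s:z_j(s)=x\}$ is a half-open interval of length $\rho_j(x)$.

*Step 2: The distribution.* Let $s\in[0,1)$, $k\in[n]$ and $s'=s+2^{-k}$. If $s'\ge1$, let $\pi_{s,k}$ be the point mass at $z(s)$.

Otherwise, map each $S\subseteq[d]$ to the corner whose $j$-th coordinate is $z_j(s')$ for $j\in S$ and $z_j(s)$ for $j\notin S$. This map sends intersections and unions to minima and maxima. The pullback of $h$ therefore satisfies the hypotheses of Lemma 2. Let $\pi_{s,k}$ be the image of the distribution that the lemma provides. We make one such choice for each pair $(z(s),z(s'))$.

Let $\pi$ be the average of $\pi_{s,k}$ over uniform $s$ and $k$. At any corner, $w$ is at most $w(z(s))+w(z(s'))$. Thus $\pi(w)\le2\varepsilon$. Also $\pi(h)\le d^2\delta\le\varepsilon$. By (5), we get $\pi(f)\le\min f+3\varepsilon$.

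*Step 3: Cutting the chain.* Let $g$ be as in the statement, and let $u$ minimize it. Put $D=g-f$ and

$$
\tilde g=g-c-w=h+D.
$$

The function $\tilde g$ is submodular. By (5), we have $g(u)\le c-\varepsilon$. Using also $f(u)\le g(u)+1$, we obtain

$$
-\tilde g(u)\ge\varepsilon+w(u),\qquad w(u)\le f(u)-c\le1. \tag{6}
$$

Let $\rho_*=\min_j\rho_j(u_j)$. Then $\rho_*\ge\beta/w(u)\ge\beta\ge2^{-n}$. Let $k_*$ be the least positive integer with $2^{-k_*}\le\rho_*$. It satisfies

$$
k_*\le n,\qquad 2^{k_*}\le2/\rho_*\le2w(u)/\beta. \tag{7}
$$

For $\tau\in[0,2^{-k_*})$, let $\Gamma_\tau=(\tau+2^{-k_*}\mathbb Z)\cap[0,1)$. For each $j$, the interval on which $z_j=u_j$ has length at least $2^{-k_*}$. It therefore contains a point $r_j\in\Gamma_\tau$.

Sort the points $r_j$. Each gap between consecutive points is a multiple of $2^{-k_*}$ smaller than one. Its binary expansion splits it into at most $n$ pieces, with lengths in $\{2^{-1},\dots,2^{-k_*}\}$. We obtain points $s_0<\dots<s_m$ of $\Gamma_\tau$ that include every $r_j$, with $m\le(d-1)n$.

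Since $s_0\le r_j\le s_m$ for all $j$, we have $z(s_0)\le u\le z(s_m)$. No $r_j$ lies strictly between $s_{l-1}$ and $s_l$. Hence, for each $j$, either $u_j\le z_j(s_{l-1})$ or $u_j\ge z_j(s_l)$. The point

$$
v^l=(u\vee z(s_{l-1}))\wedge z(s_l)
$$

is therefore one of the corners associated with the $l$-th piece in Step 2.

*Step 4: Detecting the difference.* Lemma 1 gives

$$
-\tilde g(u)\le-\tilde g(z(s_0))+\sum_{l=1}^m\big[\tilde g(z(s_{l-1}))-\tilde g(v^l)\big]. \tag{8}
$$

Let

$$
W_\tau=\sum_{s\in\Gamma_\tau}\sum_{k=1}^n\pi_{s,k}(D^2).
$$

The pieces correspond to distinct pairs $(s,k)$. By Lemma 2, the sum in (8) is at most $2m\delta+2d^4W_\tau/\delta$. The distribution $\pi_{s_0,1}$ gives $z(s_0)$ mass at least $1/(2d^3)$, so

$$
-\tilde g(z(s_0))=-D(z(s_0))\le\delta+D(z(s_0))^2/\delta\le\delta+2d^3W_\tau/\delta.
$$

Since $(2m+1)\delta\le\varepsilon$, inequalities (6) and (8) imply $w(u)\le4d^4W_\tau/\delta$ for every $\tau$.

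For uniform $\tau$, the mean of $W_\tau$ is $2^{k_*}n\,\pi(D^2)$. By (7),

$$
w(u)\le\frac{8d^4n}{\beta\delta}\,w(u)\,\pi(D^2).
$$

Dividing by $w(u)>0$ gives $\pi(D^2)\ge\beta\delta/(8d^4n)=\varepsilon^2/(16d^7n^2M)$. ∎

**Proof of Proposition 1.** For each integer $l\ge0$ with $\varepsilon_l=2^l\varepsilon\le1$, apply Lemma 3 with $\varepsilon_l$ and $n$ to obtain $\pi^l$. There are at most $n$ such indices. Give $\pi^l$ the weight $2^{-l-1}$, and put the remaining mass on a minimizer of $f$. The resulting distribution satisfies $\pi(f)-\min f\le3n\varepsilon/2$.

Let $r=\min f-\min g$, so that $r\le1$. If $r<2\varepsilon$, the claim follows. Otherwise, choose $l$ with $2\varepsilon_l\le r<4\varepsilon_l$. Then

$$
\pi\big((g-f)^2\big)\ge\frac{2^{-l-1}\varepsilon_l^2}{16d^7n^2M}\ge\frac{\varepsilon r}{128d^7n^2M}=\frac r{2\Lambda}.
$$

Adding the bounds on $\pi(f)-\min f$ and $r$ proves the claim. ∎

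**Proof of Lemma 4.** We can write $\Phi_p$ as the maximum of

$$
\sum_{i,u}q_i(u)J_i(u,g_{i,u}) \tag{9}
$$

over $q\in\mathcal P$ and $g_{i,u}\in\mathcal F$. Expression (9) is linear in the variables $q_i(u)$ and $q_i(u)g_{i,u}$, which range over a polytope.

The learner's variables $\pi_i(a)$ and $\xi_i(u,a,y)=\pi_i(a)P_i(u\mid a,y)$ also range over a polytope. In these variables, (9) is an affine function plus a nonnegative combination of terms $\pi_i(a)\log(\pi_i(a)/\xi_i(u,a,y))$. It is convex, and it is continuous by the lower bound on $P$. By the minimax theorem, it suffices to choose $(\pi,P)$ after $q$ and the $g_{i,u}$ are fixed.

Define

$$
f_i=\sum_uq_i(u)g_{i,u}\in\mathcal F,\qquad V_i=\sum_uq_i(u)(g_{i,u}-f_i)^2.
$$

Let $P_i^*(\cdot\mid a,y)$ be the posterior of $u\sim q_i$ given $y\sim\mathrm{Bernoulli}(g_{i,u}(a))$. Use $q_i$ if $y$ has probability zero. Let $P_i$ mix $P_i^*$ with the uniform distribution, giving the latter weight $1/(2T)$. Then $\log P_i\ge\log P_i^*-1/T$.

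By Bayes' rule and Pinsker's inequality, the $q_i$-average of the square bracket in $J_i(u,g_{i,u})$ is at least

$$
\mathrm{KL}(q_i\,\|\,p_i)+\sum_uq_i(u)\,\mathrm{kl}\big(g_{i,u}(a),f_i(a)\big)-\frac1T\ \ge\ 2V_i(a)-\frac1T.
$$

Here $\mathrm{kl}$ is the divergence between Bernoulli distributions. Thus (9) is at most $K\Lambda/T+L(\pi)$, where

$$
L(\pi)=\sum_i\Big[\pi_i(f_i-2\Lambda V_i)-\sum_uq_i(u)g_{i,u}(u)\Big].
$$

Linear programming duality gives

$$
\min_{\pi\in\mathcal P}L(\pi)=\sup_{\lambda\in\mathbb R_+^d}\ \min_\pi\Big[L(\pi)+\sum_i\mathbb E_{a\sim\pi_i}[\lambda\cdot a]-\lambda\cdot Q\Big], \tag{10}
$$

where the inner minimum is over all profiles on $\mathcal X$.

Fix $\lambda$, and obtain $\pi_i$ by applying Proposition 1 to $a\mapsto f_i(a)+\lambda\cdot a$. Taking $g(a)=g_{i,u}(a)+\lambda\cdot a$ gives, for every $u$,

$$
\pi_i(f_i)+\mathbb E_{a\sim\pi_i}[\lambda\cdot a]-g_{i,u}(u)-\lambda\cdot u\le4n\varepsilon+2\Lambda\,\pi_i\big((g_{i,u}-f_i)^2\big).
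$$

Average over $u\sim q_i$ and sum over $i$. Feasibility of $q$ gives $\sum_i\mathbb E_{u\sim q_i}[\lambda\cdot u]\le\lambda\cdot Q$. Hence the inner minimum in (10) is at most $4Kn\varepsilon$ for every $\lambda$. ∎

**Proof of Theorem 1.** Let $p_{t,i}$ be the value of $p_i$ at the start of round $t$. Condition on the past and on the curves of round $t$. Then $a_{t,i}$ has law $\pi_i$, and given the allocation, $y_i$ is Bernoulli with mean $\ell_{t,i}(a_{t,i})$. Consequently, $J_i(u,\ell_{t,i})$ is the conditional mean of

$$
\ell_{t,i}(a_{t,i})-\ell_{t,i}(u)-\Lambda\log\frac{p_{t+1,i}(u)}{p_{t,i}(u)}.
$$

Average over $u\sim q_i$, sum over $i$ and $t$, and apply Lemma 4. For each $i$ and $u$, the logarithms telescope to at most $d\log M$. Therefore

$$
\mathcal R_T(q)\le K\big[4n\varepsilon T+\Lambda(1+d\log M)\big]+1.
$$

If $\varepsilon=1$, the claimed bound is at least $KT$ and holds trivially. Otherwise $n=O(\log(MT))$, and substituting $\varepsilon$ and $\Lambda$ gives the claim.

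The budgets hold in expectation because $\pi\in\mathcal P$. Apart from nonnegativity, $\mathcal P$ has $K+d$ constraints, so each vertex has at most $K+d$ positive entries. At most $d$ of its components are therefore not point masses. The remaining arms together use at most $Q_j$ units of resource $j$, so the total is at most $Q_j+d$.

Finally, $\Phi_p$ is convex on the explicit polytope of $O(KM^{2d})$ variables $(\pi,\xi)$. Its value and a subgradient are obtained from linear programs over $\mathcal F$ and $\mathcal P$. The lower bound on $P$ and $p$ bounds these subgradients by a polynomial in $K,T,M^d$. Projected subgradient descent thus reaches accuracy $1/T$ in polynomial time. The decomposition into vertices also takes polynomial time. ∎

**Proof of Corollary 1.** The first part is Theorem 1 with $K=1$. For the second, use $M$ equally spaced levels, which adds at most $T/(M-1)$ to the regret. Choose $M=1+\lceil(T/(d^8\log^4T))^{1/3}\rceil$. If $T<d^8\log^4T$, the claimed bound is trivial. ∎

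### Missing proofs from Section 4

**Proof of Theorem 2.** The regret bound is trivial if $\alpha=1$, so assume $\alpha<1$. Rounding $x\in[0,1]$ up to $\mathcal G$ gives at most $(1+\alpha)x+\alpha/K$. Round every coordinate of $q$ in this way. The losses do not increase, and the expected use of resource $j$ is at most

$$
(1+\alpha)Q_j+\alpha\le(1+2\alpha)Q_j.
$$

Now replace each arm's allocation by zero with probability $2\alpha/(1+2\alpha)$. The result is a profile in $\mathcal P$ whose loss exceeds that of $q$ by at most $2\alpha K$ per round.

Since $\alpha\ge T^{-1/3}$, we have $M\le C\log(KT)/\alpha$ and $\log(MT)\le C\log(KT)$. Theorem 1 gives

$$
\mathcal R_T(q)\le2\alpha KT+CKd^4\sqrt{T/\alpha}\,\log^{5/2}(KT)\le C\alpha KT.
$$

This is the claimed bound. The budget guarantees are those of Theorem 1. ∎

**Proof of Corollary 2.** Feasibility and the first part follow from Theorem 2. For the second part, replace a feasible allocation by zero with probability $d/Q_{\min}$. The resulting profile uses at most $Q_j-d$ units of resource $j$ in expectation. Its loss is larger by at most $dK/Q_{\min}$ per round. ∎

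Both lower bounds use the following standard argument [3].

**Lemma 7.** *Consider a base environment and $N\ge2$ alternatives. All have Bernoulli feedback that is independent given the allocations, with means in $[1/4,3/4]$. Alternative $k$ differs from the base only on a set $E_k$ of arm–allocation pairs, and by at most $\Delta$. Let $H_k$ count the plays in $E_k$, and suppose that always $\sum_kH_k\le H$. If $\Delta^2H\le N/48$, then every policy satisfies*

$$
\frac1N\sum_k\mathbb E_kH_k\le\frac{3H}4.
$$

**Proof.** By the chain rule, the divergence from the law of the history under the base to its law under alternative $k$ is at most $6\Delta^2\mathbb E_0H_k$. Pinsker's inequality gives

$$
\mathbb E_kH_k\le\mathbb E_0H_k+H\sqrt{3\Delta^2\mathbb E_0H_k}.
$$

By concavity, the average over $k$ is at most $H/N+H\sqrt{3\Delta^2H/N}\le H/2+H/4$. ∎

**Proof of Theorem 3.** Let $b=\lceil(6T)^{1/3}\rceil$ and $\Delta=1/(4b)$. An arm with index $k\in\{0,\dots,b\}$ succeeds, meaning that its loss is zero, with probability

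$$
\tfrac14+\Delta\big(\lfloor ba\rfloor+\mathbb 1\{\lfloor ba\rfloor=k\}\big)
$$

at allocation $a$. Otherwise its loss is one. This probability is non-decreasing in $a$ and lies in $[1/4,3/4]$. On $[0,1]$, it is the distribution function of a threshold with values in $\{0,1/b,\dots,1,2\}$.

Pair the arms. Give each pair the indices $k$ and $b-k$, with $k$ uniform and independent across pairs. Call a play a *hit* if $\lfloor ba\rfloor$ equals the arm's index.

Allocating $k/b$ and $1-k/b$ within each pair is feasible. It gives $K/4+\Delta bK/2+\Delta K$ expected successes per round. By the budget constraint, the learner obtains at most $K/4+\Delta bK/2$ plus $\Delta$ times its expected number of hits in that round.

Fix the indices of all pairs but one. Apply Lemma 7 to the remaining pair with $N=b+1$ and $H=2T$, where the base omits that pair's indicator terms. The condition holds because $b^3\ge6T$. Averaged over all indices, the expected total number of hits is thus at most $3KT/4$. For some choice of indices, the regret is at least

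$$
\frac{\Delta KT}{4}=\frac{KT}{16b}\ge\frac{KT^{2/3}}{48}.\qquad∎
$$

**Proof of Theorem 4.** Let $d=2m$, and write $j'=j+m$ for $j\in[m]$. Subtract $1/3$ from every coordinate of the three arms' allocations, and call the results $x,y,z\in[-1/3,2/3]^d$. Feasibility means $x+y+z\le0$. Write $\Sigma x$ for the sum of all coordinates of $x$, and define

$$
F_1(x)=\frac{(\Sigma x)^2}{3m}-2\sum_{j=1}^mx_j^2,\qquad
F_2(y)=\sum_{j=1}^m(y_j^2-y_{j'}^2),\qquad
F_3(z)=-\sum_{j=1}^m\big[2z_j^2+(z_j-z_{j'})^2\big].
$$

When $x+y+z=0$, the sum $F_1(x)+F_2(y)+F_3(z)$ equals

$$
\frac{(\Sigma x)^2}{3m}-\sum_{j=1}^m\big[(x_j-z_j)^2+(z_j-z_{j'})^2+(z_{j'}+x_{j'})^2\big]. \tag{11}
$$

The $3m$ quantities squared in the brackets add up to $\Sigma x$. By the Cauchy–Schwarz inequality, (11) is at most zero. For every $v\in[-1/6,1/6]^m$, it equals zero at the feasible allocation

$$
x_j=z_j=z_{j'}=v_j,\qquad x_{j'}=-v_j,\qquad y_j=-2v_j,\qquad y_{j'}=0. \tag{12}
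$$

In the base environment, arm $i$ with shifted allocation $\zeta$ succeeds with probability $\frac12+\eta\,(F_i(\zeta)+5\Sigma\zeta)$, for a small $\eta>0$.

Fix a smooth function $\psi\ge0$ supported in $(-1/2,1/2)^m$, with maximum $\psi(0)>0$ and with first and second partial derivatives bounded in absolute value by $1/(3m)$. For an integer $b\ge2$, tile $[-1/6,1/6]^m$ by $b^m$ cubes of side $r=1/(3b)$. For each cube center $v$, form an alternative by adding

$$
r^2\,\psi\big(((x_1,\dots,x_m)-v)/r\big)
$$

to $F_1$.

The mixed second derivatives of $F_1$ equal $2/(3m)$, so they remain positive after this addition. Those of $F_2$ and $F_3$ are nonnegative. All first derivatives are less than $5$ in absolute value, with or without the addition. Hence every loss curve is submodular and non-increasing. Choose $\eta$, depending only on $d$, so that all probabilities lie in $[1/4,3/4]$.

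By monotonicity and (11), a feasible allocation has at most $3/2$ expected successes in the base environment. Under alternative $v$, allocation (12) has $3/2+\Delta$, where $\Delta=\eta r^2\psi(0)$, and no feasible allocation has more. The learner therefore loses at least $\Delta$ whenever $(x_1,\dots,x_m)$ lies outside the open cube around $v$.

Apply Lemma 7 with $N=b^m$ and $H=T$. Its condition holds for $b=\lceil C_dT^{1/(m+4)}\rceil$, where $C_d\ge2$ is large enough. Some alternative then has regret at least

$$
\Delta T/4\ge c_d\,T^{1-2/(m+4)}=c_d\,T^{1-4/(d+8)}.\qquad∎
$$

## Appendix B: Network Utility Maximization

In network utility maximization, the arms are agents and the learner observes utilities in $[0,1]$. Taking the loss to be one minus the utility, all our results apply to non-decreasing supermodular utilities. The agents may also complement one another, as when a message must cross several links, and the operator may see only the network's total utility.

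**Corollary 3.** *Suppose that the loss in each round is a non-increasing submodular function from $[0,1]^{Kd}$ to $[0,1]$, and that the learner receives one observation in $[0,1]$ with this mean. A policy that meets the budgets in expectation has regret $O((Kd)^{8/3}T^{2/3}\log^{5/3}(KT))$ against every feasible allocation.*

**Proof.** Treat the network as one arm with $Kd$ coordinates. Let $\mathcal P$ consist of the distributions on $\mathcal G^{Kd}$ that meet the budgets in expectation. The price term in (10) becomes $\sum_i\lambda\cdot a_i$, which is still separable. The proofs of Lemma 4 and of the regret bound in Theorem 1 therefore apply with one arm and dimension $Kd$. Use the levels (2), with $d$ replaced by $Kd$ in $\alpha$. Round the comparator up, and replace the whole allocation by zero with probability $2\alpha/(1+2\alpha)$. This costs at most $2\alpha T$, and the calculation in the proof of Theorem 2 gives regret $O(\alpha T)$. ∎
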